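# Minimax Tracking Consensus of Random Nonlinear Multi-agent Systems over Intermittent Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately $n$-th order strict-feedback agents, disturbed by colored noise, can follow a leader whose first $n$ derivatives are bounded by a known constant. The nonlinearities are unknown and locally Lipschitz. The links are directed and noise-free, have bounded right-continuous weights, and may fail asynchronously and at random. We prove that an ultimately bounded mean tracking error is achievable if and only if the mean age of the leader's information is bounded. The least worst-case error equals the upper limit of the mean of an extrapolation radius evaluated at that age. On a random network this identity allows the leader to depend on the link failures; for deterministic leaders it holds up to a factor depending only on $n$. Any prescribed distance from this value is reached by a linear diffusive virtual system with a ratio output, followed by a local state feedback. Neither time stamps nor function approximators are used. Solutions are global and, for a bounded leader and bounded mean ages, the closed-loop states and inputs are bounded in probability.

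## I. Introduction

A networked multi-agent system (MAS) faces uncertainty of two kinds. Each agent has unknown dynamics and is excited by random loads. In addition, the links that carry the leader's information are available only part of the time. Local feedback can attenuate the first kind, but it cannot reveal what the leader does during an outage. It is therefore natural to ask which failure patterns permit tracking, and at what accuracy.

Tracking consensus of nonlinear MASs under colored noise is studied in [1], [2]. Our starting point is the work of Azarbahram [1], which includes intermittent communication. There, all links of a fixed undirected graph switch ON and OFF together. The cycles have bounded length, and each OFF interval must be shorter than a fixed multiple of the preceding ON interval, about 13% in the reported example. The noise coefficients are known, and the residuals of neural approximators are assumed bounded. The conclusion is that the local errors are noise-to-state practically stable in probability (NSpS-P) and that the mean tracking error is ultimately below some constant.

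Stronger resilience results exist when the leader has a known autonomous model. Cao et al. [3] obtain fixed-time regulation on directed graphs under network-wide denial of service with a duration constraint. Chen, Liu and Huang [4] treat jointly connected undirected networks with a dwell time. A leader with an unknown bounded input is estimated exactly in [5], on a fixed graph. The closest work on the network side is that of Mitra et al. [6], whose discrete-time observers exchange freshness indices and copy the freshest neighbor. They note that bounded disturbances give bounded errors when the connectivity intervals are bounded, and that this can fail otherwise. On a single link, relations between estimation error and age of information are also known [7]. These works do not give the least tracking error of the problem in [1], or a necessary and sufficient condition for random networks.

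This paper supplies both. The contributions are as follows.

**(i)** The duration condition of [1] is replaced by boundedness of the mean age, which is necessary and sufficient. The graph may be directed and random, and no dwell time is required.

**(ii)** The constant of [1] is replaced by the minimax error plus any prescribed $\varepsilon>0$. For the ON/OFF model of [1], the minimax error is independent of the ON durations, the rooted graph and the number of agents. As in [1], each agent receives only a weighted sum of relative virtual states, although these states may have a larger dimension.

**(iii)** The result is global in the initial state and needs no approximation hypothesis. The noise coefficients are unknown, and any bounded noise moment of order $p>1$ suffices.

The main new step is to show that a linear consensus protocol with leakage, after normalization, concentrates on the freshest information available. Normalization by a second consensus variable comes from push-sum [8] and consensus on information [9]. The linear extrapolator rests on Smolyak's lemma in optimal recovery [10], which we reprove. The local feedback is of the funnel or prescribed-performance type [11], [12], with a barrier chosen for noise that has only a $p$-th moment.

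Section II formulates the problem and introduces the virtual systems. Section III contains the design, its analysis and the lower bound. Section IV evaluates the results on examples, and Section V concludes.

## II. Preliminaries and Problem Formulation

Vectors and matrices are bold, $\mathbf 1$ is the vector of ones, and $x_+=\max\{x,0\}$. Probability and expectation are $P$ and $E$. The leader is node $0$ and the followers are $1,\dots,N$. The link from $j$ to $i$ is *active* at time $t$ if $a_{i,j}(t)>0$, and $a_{i,i}=0$. We write $\boldsymbol b=[a_{1,0},\dots,a_{N,0}]^{\rm T}$ and $\boldsymbol{\mathcal H}=\boldsymbol{\mathcal L}+\operatorname{diag}\boldsymbol b$, where $\boldsymbol{\mathcal L}$ is the follower Laplacian. For a scalar signal, $\bar{\boldsymbol z}=[z,z',\dots,z^{(n-1)}]^{\rm T}$.

*Random dynamics:* A process $x$ is *bounded in probability* if $\sup_tP(\|x(t)\|>K)\to0$ as $K\to\infty$.

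**Definition 1** [1]. Let the second moment of the noise be at most $\xi^*$. A signal $x$ is NSpS-P if, for each $l_0>0$, there are $r\in\mathcal{KL}$ and $d\in\mathcal K$ such that
$$P\big(|x(t)|\le r(|x(0)|,t)+d(l^{[a]}\xi^*+l^{[b]})\big)\ge1-l_0$$
for all $t$ and $x(0)$, with constants $l^{[a]}>0$ and $l^{[b]}\ge0$.

### 1) Problem formulation

The followers obey
$$\dot x_{i,q}=x_{i,q+1}+f_{i,q}(\bar{\boldsymbol x}_{i,q})+\boldsymbol g_{i,q}^{\rm T}(\bar{\boldsymbol x}_{i,q})\boldsymbol\xi_i,\qquad q=1,\dots,n, \tag{1}$$
where $\bar{\boldsymbol x}_{i,q}=[x_{i,1},\dots,x_{i,q}]^{\rm T}$, the input is $u_i=x_{i,n+1}$, and the output is $z_i=x_{i,1}$. Each agent measures its own state. The initial states and the leader's initial value $z_r(0)$ are deterministic and arbitrary.

**Assumption 1.** The paths of $z_r$ lie in the class $\mathcal Z$ of functions on $[0,\infty)$ with $z^{(n-1)}$ locally absolutely continuous and $|z^{(l)}|\le c$ a.e. for $l=1,\dots,n$. The constant $c>0$ is known.

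**Assumption 2.** The functions $f_{i,q}$ and $\boldsymbol g_{i,q}$ are unknown and locally Lipschitz. The noise has continuous paths, and $\sup_tE\|\boldsymbol\xi_i(t)\|^p<\infty$ for some unknown $p>1$.

**Assumption 3.** The weights $a_{i,j}(t)\ge0$ are processes with right-continuous paths, and $\sum_{j=0}^Na_{i,j}(t)\le\bar d$ for a constant $\bar d$.

No independence among the leader, the noise and the network is assumed. The next hypothesis is optional and only simplifies the choice of a gain.

**Assumption 4.** Active weights are at least $\underline a>0$. The time axis is partitioned into intervals on which the set of active links is constant, and those on which it is nonempty have length at least $\tau_d>0$. The constants $\underline a,\tau_d$ are deterministic.

A *journey* to agent $i$ before time $t$ consists of distinct nodes $0=j_0,\dots,j_r=i$ and times $0\le s_1\le\dots\le s_r<t$ with $a_{j_k,j_{k-1}}(s_k)>0$ for each $k$. Let $\sigma_i(t)$ be the supremum of $s_1$ over these journeys, with $\sup\emptyset=0$. The *age* is
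$$h_i(t)=t-\sigma_i(t).$$

**Definition 2.** A controller is *admissible* if it defines the outputs, as random variables, for all $t\ge0$ and has the following property. For each realization of the network, the noise and any internal randomness, $z_i(t)$ is the same for any two leaders whose vectors $\bar{\boldsymbol z}_r$ agree on $[0,\sigma_i(t)]$.

This only requires that information about the leader travel forward in time along active links. It permits unlimited memory and message size, known models, and advance knowledge of the network and the noise.

Define the *extrapolation radius* $R$ and the number $J_i\in[0,\infty]$ by
$$R(h)=\sup\{z(h):z\in\mathcal Z,\ \bar{\boldsymbol z}(0)=\mathbf 0\},\qquad J_i=\limsup_{t\to\infty}E\,R(h_i(t)). \tag{2}$$
The objective is to minimize the worst case of $\limsup_{t\to\infty}E|z_i(t)-z_r(t)|$ over the leaders. We show that the optimal value is $J_i$.

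**Lemma 1.** (i) $R$ is nondecreasing and $c$-Lipschitz, and
$$c(h-n+1)\le R(h)\le c\min\{h,h^n/n!\}. \tag{3}$$
(ii) For every $\theta>0$ there are $m$ and $\boldsymbol\gamma_0,\dots,\boldsymbol\gamma_m\in\mathbb R^n$ such that $\boldsymbol\phi(h)=\sum_{k=0}^me^{-kh}\boldsymbol\gamma_k$ satisfies
$$|z(s+h)-\boldsymbol\phi(h)^{\rm T}\bar{\boldsymbol z}(s)|\le R(h)+c\theta\qquad(z\in\mathcal Z,\ s,h\ge0). \tag{4}$$

*Proof.* (i) A function with $\bar{\boldsymbol z}(0)=\mathbf 0$ can be extended by zero and delayed, so $R$ is nondecreasing. It is a supremum of $c$-Lipschitz functions, and Taylor's formula gives the upper bound.

For the lower bound, let $U$ be a sum of $n-1$ independent variables uniform on $[0,2]$. Take $z(0)=0$ and $z'(s)=cP(U\le s)$. Each further differentiation replaces one uniform density in this convolution by a signed measure of total variation one. Hence $z\in\mathcal Z$ and $\bar{\boldsymbol z}(0)=\mathbf 0$, while $z(h)=cE(h-U)_+\ge c(h-n+1)$.

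(ii) By shift invariance, take $s=0$. The set $X=\{\bar{\boldsymbol z}(0):z\in\mathcal Z\}$ is convex and symmetric. Scaling smooth compactly supported functions shows that it contains a nonzero multiple of each coordinate vector, so $\mathbf 0$ is an interior point. The function $\boldsymbol x\mapsto\sup\{z(h):z\in\mathcal Z,\ \bar{\boldsymbol z}(0)=\boldsymbol x\}$ is finite and concave on $X$, and thus has a supergradient $\boldsymbol\phi_h$ at $\mathbf 0$. Put
$$\mathcal E(h,\boldsymbol\phi)=\sup_{z\in\mathcal Z}|z(h)-\boldsymbol\phi^{\rm T}\bar{\boldsymbol z}(0)|.$$
The supergradient inequality for $z$ and $-z$ gives $\mathcal E(h,\boldsymbol\phi_h)\le R(h)$. Since all constants lie in $\mathcal Z$, the first entry of $\boldsymbol\phi_h$ is one. On vectors with first entry one, $\mathcal E$ is $c$-Lipschitz in $h$, and is convex and $c$-Lipschitz in $\boldsymbol\phi$ for the $\ell_1$ norm.

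By (i), $R(h)-ch$ is nonincreasing and has a finite limit. Choose $h^*$ at which it is within $c\theta/2$ of that limit. For $h\ge h^*$,
$$\mathcal E(h,\boldsymbol\phi_{h^*})\le R(h^*)+c(h-h^*)\le R(h)+c\theta/2 .$$
On $[0,h^*]$, interpolate the vectors $\boldsymbol\phi_h$ linearly over a grid of mesh at most $\theta/4$. Convexity and the Lipschitz bounds again give an error of at most $R(h)+c\theta/2$. The resulting function is continuous and constant for $h\ge h^*$, so it is a continuous function of $e^{-h}\in[0,1]$. By the Weierstrass theorem, its last $n-1$ entries can be approximated by polynomials in $e^{-h}$, uniformly within $\theta/2$ in $\ell_1$. ∎

By (3), $J_i<\infty$ exactly when $\limsup_tEh_i(t)<\infty$. Let $\mathcal I$ be the set of such agents, and let $\bar h=\max_{i\in\mathcal I}\limsup_tEh_i(t)$.

### 2) Distributed virtual systems

Fix $\theta>0$ and the vectors of Lemma 1. A *gain* is a deterministic nondecreasing function $\lambda:[0,\infty)\to(0,\infty)$, common to all agents. Agent $i$ has the virtual state $\boldsymbol\eta_i=[w_i,\eta_{i,0},\dots,\eta_{i,m}]^{\rm T}$, governed by
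$$\dot{\boldsymbol\eta}_i=(\boldsymbol F-\lambda(t)\boldsymbol I)\boldsymbol\eta_i+\boldsymbol\zeta_i,\qquad \boldsymbol\zeta_i=\sum_{j=0}^Na_{i,j}(t)(\boldsymbol\eta_j-\boldsymbol\eta_i),\qquad y_i=\frac1{w_i}\sum_{k=0}^m\eta_{i,k}. \tag{5}$$
Here $\boldsymbol F=-\operatorname{diag}(0,0,1,\dots,m)$, each follower starts from $\boldsymbol\eta_i(0)=[1,0,\dots,0]^{\rm T}$, and
$$\boldsymbol\eta_0=[1,\boldsymbol\gamma_0^{\rm T}\bar{\boldsymbol z}_r,\dots,\boldsymbol\gamma_m^{\rm T}\bar{\boldsymbol z}_r]^{\rm T}.$$
The network enters only through the sum $\boldsymbol\zeta_i$. An agent need not know its age or which links are active.

## III. Design and Analysis

We first bound the error of $y_i$, then make $z_i$ follow $y_i$, and finally prove the lower bound. Put
$$\Lambda(t)=\int_0^t\lambda(s)\,ds,\qquad \bar\lambda(t)=\Lambda(t)/t,\qquad M_0=|z_r(0)|+c(n-1).$$
Then $\Lambda$ is convex and $\bar\lambda$ is nondecreasing.

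For $\delta\in(0,1]$, call $[\sigma,t]$ *$\delta$-connected* for agent $i$ if there are distinct nodes $0=j_0,\dots,j_r=i$ and times $\sigma=t_0\le\dots\le t_r=t$ with
$$\int_{t_{k-1}}^{t_k}a_{j_k,j_{k-1}}(s)\,ds\ge\delta,\qquad k=1,\dots,r.$$
Enlarging the interval preserves this property. Let $\sigma_i^\delta(t)$ be the largest such $\sigma$, which exists by compactness, or $0$ if there is none.

**Lemma 2.** Under Assumptions 1 and 3, on every sample path $0<w_i\le1$, the value $y_i(t)$ depends on the leader only through $\bar{\boldsymbol z}_r$ on $[0,\sigma_i(t)]$, and
$$|y_i(t)-z_r(t)|\le R(t)+c\theta+M_0. \tag{6}$$
If $\sigma>0$ and $[\sigma,t]$ is $\delta$-connected for agent $i$, then
$$|y_i(t)-z_r(t)|\le R(t-\sigma)+c\theta+\Big(c+\frac{M_0}{\sigma}\Big)\Delta,\qquad \Delta=\frac{1+\bar d(t-\sigma)+N\ln(1/\delta)}{\bar\lambda(\sigma)}. \tag{7}$$

*Proof.* Let $\boldsymbol\Phi(t,s)$ be the transition matrix of $\dot{\boldsymbol x}=-\boldsymbol{\mathcal H}(t)\boldsymbol x$. Then $e^{\bar d(t-s)}\boldsymbol\Phi(t,s)$ is the Peano–Baker series of the entrywise nonnegative matrix $\bar d\boldsymbol I-\boldsymbol{\mathcal H}$, so $\boldsymbol\Phi\ge0$. Since $\mathbf 1$ solves $\dot{\boldsymbol x}=-\boldsymbol{\mathcal H}\boldsymbol x+\boldsymbol b$, the measure $\nu$ on $[0,t]$ given by
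$$\nu(\{0\})=[\boldsymbol\Phi(t,0)\mathbf 1]_i,\qquad \nu(ds)=[\boldsymbol\Phi(t,s)\boldsymbol b(s)]_i\,ds\quad(s>0)$$
is a probability measure. If its density is positive at $s<t$, the same series yields a time-ordered chain of active links that leaves the leader at time $s$ and ends at $i$. Deleting loops gives a journey. Hence $\nu$ is supported in $[0,\sigma_i(t)]$.

Variation of constants in (5) gives
$$w_i(t)=\int_{[0,t]}e^{\Lambda(s)-\Lambda(t)}\nu(ds),\qquad \eta_{i,k}(t)=\int_{(0,t]}e^{\Lambda(s)-\Lambda(t)-k(t-s)}\boldsymbol\gamma_k^{\rm T}\bar{\boldsymbol z}_r(s)\,\nu(ds). \tag{8}$$
This proves the first two assertions. Let $\pi$ be the probability measure proportional to $e^{\Lambda(s)}\nu(ds)$. Then
$$y_i(t)=\int_{(0,t]}\boldsymbol\phi(t-s)^{\rm T}\bar{\boldsymbol z}_r(s)\,\pi(ds).$$
Use (4) for $s>0$. For the atom at zero, use $|z_r(t)|\le|z_r(0)|+ct\le R(t)+M_0$. We obtain
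$$|y_i(t)-z_r(t)|\le\int_{[0,t]}R(t-s)\,\pi(ds)+c\theta+M_0\,\pi(\{0\}), \tag{9}$$
which implies (6).

Now let $[\sigma,t]$ be $\delta$-connected. For $\tau\ge\sigma$ set
$$\mu_0(\tau)=e^{\bar d(\tau-\sigma)},\qquad \mu_j(\tau)=\mu_0(\tau)\int_\sigma^\tau[\boldsymbol\Phi(\tau,s)\boldsymbol b(s)]_j\,ds\quad(j\ge1).$$
These functions are nonnegative, and for $j\ge1$,
$$\dot\mu_j=\Big(\bar d-\sum_{l=0}^Na_{j,l}\Big)\mu_j+\sum_{l=0}^Na_{j,l}\mu_l .$$
They are therefore nondecreasing, and $\mu_{j_k}(t_k)\ge\delta\mu_{j_{k-1}}(t_{k-1})$. Since $r\le N$,
$$\nu([\sigma,t])\ge\nu_0:=\delta^Ne^{-\bar d(t-\sigma)}.$$
For $0<x\le\sigma$, convexity gives $\Lambda(\sigma-x)\le\Lambda(\sigma)-x\bar\lambda(\sigma)$. Consequently $\pi([0,\sigma-x])\le e^{-x\bar\lambda(\sigma)}/\nu_0$, and
$$\int(\sigma-s)_+\,\pi(ds)\le\int_0^\infty\min\{1,e^{-x\bar\lambda(\sigma)}/\nu_0\}\,dx=\Delta .$$
In particular, $\pi(\{0\})\le\Delta/\sigma$. Substituting $R(t-s)\le R(t-\sigma)+c(\sigma-s)_+$ into (9) proves (7). ∎

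Fresh information may carry only the exponentially small weight $\nu_0$, but only its logarithm enters (7). We next relate $\delta$-connectedness to the age.

**Lemma 3.** (i) Under Assumption 3, $\sigma_i^\delta(t)\uparrow\sigma_i(t)$ as $\delta\downarrow0$.

(ii) Suppose Assumption 4 also holds. Let $\theta'=\min\{\theta,\tau_d\}$ and $\delta_*=\min\{1,\underline a\theta'/N\}$. Then $t-\sigma_i^{\delta_*}(t)\le h_i(t-\theta')+2\theta'$ for $t\ge\theta'$.

*Proof.* (i) A $\delta$-connected interval $[\sigma,t]$ contains a journey, so $\sigma_i^\delta(t)\le\sigma_i(t)$. Conversely, take a journey before $t$. By right continuity, there is $\ell>0$ such that its $k$-th link is active on $[s_k,s_k+r\ell]\subset[0,t]$ for each $k$. The intervals $[s_k+(k-1)\ell,s_k+k\ell]$ are ordered and do not overlap. Hence $[s_1,t]$ is $\delta$-connected for all small $\delta$.

(ii) Take a journey before $t-\theta'$. Each partition interval containing some $s_k$ meets $[(s_1-\theta')_+,t]$ in an interval of length at least $\theta'$. Divide this intersection equally, in order, among the at most $N$ links that the journey uses there. This shows that $[(s_1-\theta')_+,t]$ is $\delta_*$-connected. Thus $\sigma_i^{\delta_*}(t)\ge\sigma_i(t-\theta')-\theta'$, which also holds when there is no journey. ∎

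**Theorem 1.** Under Assumptions 1 and 3, consider the virtual systems (5).

(a) There is a gain, depending only on $\theta$ and the law of the network, such that for every leader and every $i\in\mathcal I$,
$$\limsup_{t\to\infty}E|y_i(t)-z_r(t)|\le J_i+4c\theta, \tag{10}$$
$$\sup_{t\ge0}E\sup_{s\in[t,t+n]}|y_i(s)-z_r(s)|<\infty. \tag{11}$$

(b) If Assumption 4 also holds, then (10) and (11) hold for every gain with $\lambda(t)\to\infty$, and for every constant gain
$$\lambda\ge\big[1+\bar d(\bar h+2\theta)+N\ln(1/\delta_*)\big]/\theta. \tag{12}$$

*Proof.* For each large $t$ we choose a number $\delta(t)$ and a random time $\sigma\in[0,t]$.

In case (a), Lemma 3(i) and bounded convergence give $\delta_k\in(0,1]$ with
$$E[\sigma_i(k\theta)-\sigma_i^{\delta_k}(k\theta)]\le\theta\qquad\text{for all }i.$$
For $t\in[k\theta,(k+1)\theta)$, take $\delta(t)=\delta_k$ and $\sigma=\sigma_i^{\delta_k}(k\theta)$. Choose
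$$\lambda(x)=1+2\sup_{0\le t\le4x^2}t\,[1+\ln(1/\delta(t))].$$
Since $\bar\lambda(x)\ge\lambda(x/2)/2$, this gives $\bar\lambda(\sqrt t)\ge t[1+\ln(1/\delta(t))]$.

In case (b), take $\delta(t)=\delta_*$ and $\sigma=\sigma_i^{\delta_*}(t)$, and use Lemma 3(ii).

In both cases $[\sigma,t]$ is $\delta(t)$-connected whenever $\sigma>0$. By Lemma 1(i),
$$\limsup_tE\,R(t-\sigma)\le J_i+2c\theta,\qquad \limsup_tE(t-\sigma)\le\bar h+2\theta .$$
Markov's inequality gives $P(\sigma<\sqrt t)=O(1/t)$. Fix $L\ge0$. At each time in $[t,t+L]$, apply (6) if $\sigma<\sqrt t$ and (7) otherwise. Then
$$\begin{aligned}E\sup_{[t,t+L]}|y_i-z_r|\le{}&E\,R(t-\sigma)+cL+c\theta+(c\sqrt t+M_0)P(\sigma<\sqrt t)\\&+\Big(c+\frac{M_0}{\sqrt t}\Big)\frac{1+\bar d\,[E(t-\sigma)+L]+N\ln(1/\delta(t))}{\bar\lambda(\sqrt t)} .\end{aligned}$$
The term containing the probability tends to zero. The last term tends to zero in case (a), and in case (b) if $\lambda(t)\to\infty$. Under (12) it is bounded, and its upper limit is at most $c\theta$ when $L=0$.

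Taking $L=0$ proves (10). Taking $L=n$, and using (6) on bounded time intervals, proves (11). ∎

Under Assumption 4, the choice $\lambda(t)=\ln(e+t)$ thus needs no knowledge of the network, not even its size.

We turn to the physical agents. Let $\rho=c\theta$, and define the barrier
$$\beta(\chi)=\chi\exp\frac1{1-\chi^2},\qquad|\chi|<1 .$$
The local reference $\alpha_{i,0}$ is generated by
$$\theta\dot\alpha_{i,0}=y_i-\alpha_{i,0},\qquad\alpha_{i,0}(0)=0. \tag{13}$$
For $q=1,\dots,n$, the errors, the virtual inputs and the actual input are
$$e_{i,q}=x_{i,q}-\alpha_{i,q-1},\qquad \chi_{i,q}=\frac{e_{i,q}-x_{i,q}(0)e^{-t}}{\rho},\qquad \alpha_{i,q}=-\beta(\chi_{i,q}),\qquad u_i=\alpha_{i,n}. \tag{14}$$
For every initial state, induction on $q$ gives $\chi_{i,q}(0)=0$ and $e_{i,q}(0)=x_{i,q}(0)$.

A moment bound on the noise does not control its supremum over a time window. The following lemma needs only an integral bound.

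**Lemma 4.** Given $p>1$ and $\rho,M>0$, there is $\mu\in(0,1/4]$ with the following property. Let $\chi:[t_0,t_1]\to(-1,1)$ solve $\rho\dot\chi=-\beta(\chi)+D$, where $\int_{t_0}^{t_1}|D|^p\le M$. Then $|\chi|\le1-\mu$ on $[t_0+1,t_1]$. If $\chi(t_0)=0$, the same bound holds on $[t_0,t_1]$.

*Proof.* Put $W=\beta(1-2\mu)/2$, so that $W\ge e^{1/(4\mu)}/4$. Choose $\mu$ so small that $W\ge2\rho$ and $MW^{1-p}\le\rho\mu$.

Suppose $|\chi(t)|>1-2\mu$. Let $[t',t]\subset[t_0,t]$ be the longest interval on which $|\chi|\ge1-2\mu$. There, $\rho\,d|\chi|/dt\le-2W+|D|$. Since $|D|\le W+W^{1-p}|D|^p$,
$$|\chi(t)|\le|\chi(t')|-2(t-t')+\mu .$$
Hence $t-t'<1$. If $t\ge t_0+1$ or $\chi(t_0)=0$, it follows that $t'>t_0$. Then $|\chi(t')|=1-2\mu$, and so $|\chi(t)|\le1-\mu$. ∎

**Theorem 2.** Consider the MAS (1) under Assumptions 1–3. Given $\varepsilon>0$, set $\theta=\varepsilon/(6c)$, and apply (5), (13) and (14) with a gain from Theorem 1.

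(a) Every sample path has a unique global solution, the controller is admissible, and
$$|e_{i,q}(t)|\le|e_{i,q}(0)|e^{-t}+\varepsilon/6\qquad(t\ge0). \tag{15}$$
In particular, for $p=2$ these errors are NSpS-P, even with $l_0=0$.

(b) For every $i\in\mathcal I$,
$$\limsup_{t\to\infty}E|z_i(t)-z_r(t)|\le J_i+\varepsilon. \tag{16}$$
If the network is deterministic, (16) also holds on every sample path, without the expectation.

(c) If $|z_r|$ is bounded by a constant, then $\boldsymbol\eta_i$ is bounded for every $i$. Moreover, $y_i$, $\alpha_{i,q}$, $x_{i,q}$ and $u_i$ are bounded in probability for every $i\in\mathcal I$.

*Proof.* The system (5) is linear and does not involve the physical states. By Lemma 2, $y_i$ is continuous on $[0,\infty)$, so $\alpha_{i,0}$ is $C^1$. Omit the index $i$ and put $e_{n+1}=0$. From (1) and (14),
$$\rho\dot\chi_q=-\beta(\chi_q)+D_q,\qquad D_q=e_{q+1}+f_q+\boldsymbol g_q^{\rm T}\boldsymbol\xi-\dot\alpha_{q-1}+x_q(0)e^{-t}. \tag{17}$$
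Substitute $\dot\alpha_q=-\beta'(\chi_q)\dot\chi_q$ recursively. On each sample path, (17) becomes an equation on $(-1,1)^n$ that is continuous in $t$ and locally Lipschitz in the state. It has a unique maximal solution on some $[0,t^*)$, and (15) holds there.

*A window estimate.* Fix $t<t^*$. Take either $I_q=[0,t]$ for all $q$ or, when $t\ge n$, $I_q=[t-n+q,t]$. Suppose that
$$\sup_{I_0}|\alpha_0|+\int_{I_0}\big(1+|\dot\alpha_0|^p+\|\boldsymbol\xi\|^p\big)\le K. \tag{18}$$
We claim that there are $\mu_q>0$ and $K_q$, depending on the sample path and on $t$ only through $K$, such that
$$\sup_{I_q}|\chi_q|\le1-\mu_q,\qquad\int_{I_q}|\dot\alpha_q|^p\le K_q,\qquad q=1,\dots,n. \tag{19}$$
Assume this for the indices below $q$. Then $\alpha_0,\dots,\alpha_{q-1}$ are bounded on $I_{q-1}$, and by (15) so are $x_1,\dots,x_q$. Thus
$$|D_q|\le K'(1+\|\boldsymbol\xi\|+|\dot\alpha_{q-1}|)\quad\text{on }I_{q-1},$$
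which bounds $\int_{I_{q-1}}|D_q|^p$. Lemma 4 gives the first part of (19). By (17), $|\dot\alpha_q|\le K''(1+|D_q|)$ on $I_q$, which gives the second part.

(a) If $t^*<\infty$, continuity gives one $K$ for which (18) holds on $[0,t]$ for every $t<t^*$. By (19), the solution stays in a compact subset of $(-1,1)^n$, contradicting maximality. Hence $t^*=\infty$. The output $z_i(t)$ depends on the leader only through $y_i$ on $[0,t]$. Admissibility follows from Lemma 2, because $\sigma_i$ is nondecreasing.

(b) By (13) and $|z_r'|\le c$,
$$|\alpha_0(t)-z_r(t)|\le e^{-t/\theta}|z_r(0)|+\frac1\theta\int_0^te^{-(t-s)/\theta}|y(s)-z_r(s)|\,ds+c\theta. \tag{20}$$
With (10), this gives $\limsup_tE|\alpha_0-z_r|\le J_i+5c\theta$. Adding (15) for $q=1$ proves (16). On a deterministic network, $\alpha_0$ is determined by the leader's path, and the same argument applies to each such path separately.

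(c) The bound on $\boldsymbol\eta_i$ follows from (8). Let $I_0=[(t-n)_+,t]$. By (11) and (20), $E\sup_{I_0}|y|$ and $E|\alpha_0((t-n)_+)|$ are bounded uniformly in $t$. By (13), so is $E\sup_{I_0}(|\alpha_0|+|\dot\alpha_0|)$. Assumption 2 bounds $E\int_{I_0}\|\boldsymbol\xi\|^p$.

Markov's inequality now shows that the probability of (18) tends to one as $K\to\infty$, uniformly in $t$. On that event, (14), (15) and (19) bound $\alpha_q(t)$, $x_q(t)$ and $u(t)$ by constants independent of $t$. ∎

It remains to show that $J_i$ cannot be reduced.

**Theorem 3.** Under Assumption 3, fix an admissible controller and an agent $i$.

(a) For every $\varepsilon>0$ there is a leader with smooth paths in $\mathcal Z$, depending only on the realization of the network, such that
$$\limsup_{t\to\infty}E|z_i(t)-z_r(t)|\ge J_i-\varepsilon .$$

(b) There is a smooth deterministic leader in $\mathcal Z$ such that
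$$\limsup_{t\to\infty}E|z_i(t)-z_r(t)|\ge C_nJ_i,$$
where $C_n>0$ depends only on $n$.

Both statements include the case $J_i=\infty$.

*Proof.* The leader is built in stages, starting with $z_r=0$ and $T=1$. At the start of stage $k$ it is constant after a deterministic time $T$, and it is changed only after $T$.

Put $\tilde h(t)=\min\{h_i(t),t-T\}$. Since $h_i(t)\le t$, the difference $R(h_i(t))-R(\tilde h(t))$ lies in $[0,cT]$, and it vanishes unless $h_i(t)>t-T$. If $J_i<\infty$, the probability of that event tends to zero by Markov's inequality. Thus $\limsup_tE\,R(\tilde h(t))=J_i$, whether or not $J_i$ is finite. Choose $t_k>T$ such that $\tilde h=\tilde h(t_k)$ satisfies
$$E\,R(\tilde h)\ge\min\{k,J_i-1/k\}. \tag{21}$$
By admissibility, changing the leader after time $t_k-\tilde h$ does not change $z_i(t_k)$. In particular, later stages do not affect the error at $t_k$.

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

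(a) Let $\vartheta\in(0,1)$. For $h\ge0$, take $z\in\mathcal Z$ with $\bar{\boldsymbol z}(0)=\mathbf 0$ and $z(h)\ge R(h)-c\vartheta/2$. Extend it by zero, and convolve it with a smooth probability density supported in $[0,\vartheta/2]$ to obtain $\tilde z$. Define
$$\psi_h(s)=(1-\vartheta)\int_0^s\tilde z'(\tau)\Big[1-S\Big(\frac{\tau-h}{L}\Big)\Big]d\tau .$$
By Leibniz's rule, its first $n$ derivatives are bounded by $(1-\vartheta)c(1+O(1/L))$. This is at most $c$ for some $L=L(n,\vartheta)\ge1$. The function $\psi_h$ is smooth, vanishes for $s\le0$, is constant for $s\ge h+L$, and satisfies
$$\psi_h(h)\ge(1-\vartheta)(R(h)-c\vartheta).$$

Let $h'=\vartheta\lfloor\tilde h/\vartheta\rfloor$, which takes finitely many values. Consider the two continuations
$$z_r(s)=z_r(T)\pm\psi_{h'}(s-t_k+h'),\qquad s\ge T .$$
They produce the same $z_i(t_k)$, while their values at $t_k$ differ by $2\psi_{h'}(h')$. For one deterministic choice of the sign, therefore,
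$$E|z_i(t_k)-z_r(t_k)|\ge(1-\vartheta)\big(E\,R(\tilde h)-2c\vartheta\big).$$
Keep this sign and start the next stage at $T=t_k+L$. By (21), the upper limit is at least $(1-\vartheta)(J_i-2c\vartheta)$. A small $\vartheta$ gives (a).

(b) Let $B=\max_{1\le l\le n}\sup|S^{(l)}|$ and $\omega_j=(c/B)\min\{2^j,2^{jn}\}$. Consider the continuations
$$z_r(s)=z_r(T)+\sum_j\epsilon_j\,\omega_j\,S\big(2^{-j}(s-t_k)+2\big),\qquad\epsilon_j\in\{-1,1\},$$
where $j$ runs over the integers with $j\ge-k$ and $2^{j+1}\le t_k-T$. The $j$-th term varies only on $[t_k-2^{j+1},t_k-2^j]$, and its first $n$ derivatives are bounded by $c$. These intervals do not overlap, so every continuation lies in $\mathcal Z$.

Fix a realization with $2^{j+1}\le\tilde h<2^{j+2}$ and $j\ge-k$. Reversing $\epsilon_j$ leaves $z_i(t_k)$ unchanged and moves $z_r(t_k)$ by $2\omega_j$. The average of $|z_i(t_k)-z_r(t_k)|$ over all sign patterns is therefore at least $\omega_j$. By (3), $\omega_j\ge C_nR(\tilde h)$ with $C_n=4^{-n}/B$.

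On the remaining realizations, $R(\tilde h)\le c2^{1-k}$. Taking expectations, some deterministic sign pattern gives
$$E|z_i(t_k)-z_r(t_k)|\ge C_n\big(E\,R(\tilde h)-c2^{1-k}\big).$$
Keep this pattern, start the next stage at $T=t_k+1$, and use (21). ∎

Theorems 2 and 3 together give the main conclusion.

**Corollary 1.** Under Assumptions 1–3,
$$\inf_{\text{admissible controllers}}\ \sup_{z_r}\ \limsup_{t\to\infty}E|z_i(t)-z_r(t)|=\limsup_{t\to\infty}E\,R(h_i(t)),$$
where the supremum is over all leader processes satisfying Assumption 1. For each $\varepsilon>0$, one controller is within $\varepsilon$ of this value for all $i\in\mathcal I$ at once. Moreover, an admissible controller giving agent $i$ a finite ultimate mean error for every deterministic leader exists if and only if $\limsup_tEh_i(t)<\infty$.

**Remark 1.** The bound for agent $i$ involves only its own age. It remains valid when that agent also listens to neighbors that are permanently cut off from the leader.

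**Remark 2.** By (3), the choice $m=0$ and $\boldsymbol\gamma_0=[1,0,\dots,0]^{\rm T}$ satisfies (4) with $\theta=n$. Thus, whenever a bounded mean error is achievable at all, it is achievable with two transmitted scalars and no derivative of the leader.

## IV. Examples

The following values are calculated from (2) and are not simulation results. For numerical values we take $n=2$ and $c=1$, as in [1]. The extremal leader then has $z'(s)=\min\{s,1\}$, so
$$R(h)=h^2/2\quad(h\le1),\qquad R(h)=h-1/2\quad(h\ge1).$$

*Synchronous outages.* Let a fixed digraph with a spanning tree rooted at the leader be switched ON and OFF deterministically. Assume that the switching times tend to infinity and that the ON intervals have positive length. Let $\mathscr C^{[\kappa]}$ be the $\kappa$-th OFF duration. The age is zero inside an ON interval and grows with unit slope during an OFF interval. Hence, for every order $n$,
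$$J_i=R\Big(\limsup_{\kappa\to\infty}\mathscr C^{[\kappa]}\Big),\qquad R(\infty)=\infty .$$
Tracking is therefore possible exactly when the OFF durations are bounded.

In the example of [1], the OFF durations are at most $0.9\times0.132\times2=0.2376$, so $J_i<0.0283$. The ultimate Lyapunov level derived in [1] is at least $c_\beta/\delta_\alpha\approx518$ in the notation of that paper. With its matrix $\boldsymbol P$, this corresponds to an output bound greater than $5$. ON intervals of length $0.01$ alternating with outages of length $10$ are far outside the duration limit of that example, and give $J_i=9.5$.

*Asynchronous links.* Suppose that the union of the graphs over every window $[t,t+T)$ contains a spanning tree rooted at the leader. Starting from any time, each window adds a new follower to those reached by a journey, until all are reached. Thus $h_i\le NT$ and $J_i\le R(NT)\le cNT$. The optimal error grows at most linearly in $N$, for every order $n$.

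*Random outages.* In the synchronous model, let the ON durations equal $G>0$. Let the OFF durations be independent copies of a variable $\mathscr C$ with a density and a finite mean. The key renewal theorem [13, Ch. XI] states that, for a nonlattice cycle law with finite mean, the renewal convolution of a directly Riemann integrable function converges to its integral divided by that mean. It gives
$$J_i=\frac1{G+E\mathscr C}\int_0^\infty R(x)P(\mathscr C>x)\,dx .$$
When $E\mathscr C^2<\infty$, direct Riemann integrability follows from (3). Otherwise, apply the theorem to $\min\{R,K\}$ and let $K\to\infty$.

Thus tracking is possible if and only if $E\mathscr C^2<\infty$, for every order $n$. For $G=0.01$ and exponential outages of mean one, $J_i=(1-e^{-1})/1.01\approx0.626$.

## V. Conclusion

For random strict-feedback MASs with a leader whose first $n$ derivatives are bounded, a bounded mean age is necessary and sufficient for practical tracking consensus. The minimax error is $\limsup_tE\,R(h_i(t))$. It is approached by a leaky linear consensus protocol with a ratio output, combined with a barrier feedback. For deterministic leaders on a random network, the optimal error has been determined only up to the factor $C_n$.

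The design assumes exact communication and unconstrained inputs. The weight $w_i$ decays exponentially during an outage, and a small $\varepsilon$ may require a large gain and a virtual state of large dimension. Quantization, channel noise and actuator saturation are not covered.

## References

[1] A. Azarbahram, "Tracking consensus of networked random nonlinear multi-agent systems with intermittent communications," arXiv:2401.05808, 2024.

[2] R. Xi, Z. Shen, H. Huang, and H. Zhang, "Command filtered adaptive tracking consensus of random nonlinear multi-agent systems," *IEEE Trans. Autom. Sci. Eng.*

[3] W. Cao, L. Liu, D. Zhang, and G. Feng, "Distributed resilient fixed-time control for cooperative output regulation of MASs over directed graphs under DoS attacks," arXiv:2604.13394, 2026.

[4] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

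[5] R. Aldana-López, D. Gómez-Gutiérrez, E. Usai, and H. Haimovich, "Exact leader estimation: A new approach for distributed differentiation," arXiv:2502.09529, 2025.

[6] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006, 2020.

[7] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[8] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003.

[9] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

[10] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

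[11] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[12] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
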